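# Explaining robust additive preferences by swaps: a short proof of the term-by-term theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference that holds for every additive utility compatible with a decision maker's statements can sometimes be explained by a chain of swaps, each involving two criteria. Belahcene, Labreuche, Maudet, Mousseau and Ouerdane characterized the explainable preferences by a matching between criteria. Their setting is that the statements use two levels per criterion and force no criterion to have zero weight. We give a short, self-contained proof in the same setting. It counts criteria in upper sets and uses no network flows, linear programming duality or cited matching theorem. We also recover their existence and length corollaries, and their theorem that on general scales shortest explanations can be arbitrarily long.

## 1 Introduction

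A decision maker (DM) who compares a few alternatives seldom determines a single additive utility. The cautious response is to keep only the preferences on which all compatible utilities agree [5]. These *necessary* preferences are reliable, but the reason why one of them holds may be hard to see. Belahcene et al. [2] proposed to explain them by sequences of elementary comparisons, in the spirit of the even swaps method [8].

Their main result is the term-by-term theorem [2, Theorem 8]. It concerns binary reference scales on which no criterion is forced to have zero weight. It says that a preference can be explained exactly when each argument against it can be paired with its own, at least as strong, argument in favor. The difficult implication extracts this pairing from a linear identity. In [2], the identity is turned into a flow on an auxiliary network with a dummy criterion. The flow is decomposed into paths and cycles and then rerouted, and a comparison of cuts yields an integral matching.

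The aim of this paper is to replace that argument by a count. Summing the identity over an upper set of criteria shows that the set contains at least as many positive as negative arguments. A short induction then pairs the arguments. The same count gives the existence corollary, which [2] derives from Farkas' lemma. We also prove the reduction of intermediate alternatives to the reference scales, for which [2] relies on a remark stated without proof.

Section 2 fixes the model and reviews related work. Section 3 defines explanations and treats general scales. Section 4 deals with binary scales. The two theorems are proved in Appendix A.

## 2 Background notions and literature review

### 2.1 The robust additive model

Let $N=\{1,\dots,n\}$ be the set of criteria and $X=X_1\times\dots\times X_n$, with $X_i\subseteq\mathbb R$, the set of alternatives. A *utility* is a function $u(z)=\sum_i u_i(z_i)$ with each $u_i$ nondecreasing. The DM supplies a finite set $\mathcal P\subseteq X\times X$ of statements. A utility is *compatible* if $u(z)\ge u(z')$ for all $(z,z')\in\mathcal P$. Necessary preference and dominance are the transitive relations

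$$\mathcal N=\{(x,y): u(x)\ge u(y)\text{ for all compatible }u\},\qquad \mathcal D=\{(x,y): x_i\ge y_i\text{ for all }i\}.$$

Both $\mathcal P$ and $\mathcal D$ lie in $\mathcal N$. Normalizing utilities does not change $\mathcal N$. Nor does requiring the $u_i$ to be strictly increasing, provided one such compatible utility $u^0$ exists: use $u+\varepsilon u^0$ and let $\varepsilon\to0$.

We write $[C]$ for $1$ if condition $C$ holds and $0$ otherwise.

**Example 1.** Take $X=\{0,1\}^4$ and $\mathcal P=\{(1000,0010),(1000,0001),(0100,0010)\}$. Adding the last two inequalities shows that $x=1100$ is necessarily preferred to $y=0011$.

### 2.2 Related work

The notion of explanation, Theorem 1 with its example, conditions (i)–(iv) of Theorem 2, and Corollaries 2 and 3 are due to [2]. So is the construction of an explanation from a pairing. Our comparisons and numbering refer to the arXiv version. Amoussou et al. [1] study explanations with further kinds of steps.

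Our tools also have precedents. Testing an order on upper sets is standard in stochastic dominance. Lemma 2 below is a known special case of Hall's theorem [6] and a counting form of Strassen's theorem [11]. Koperberg [9] discusses the link between these two theorems, and Østerdal [10] gives a direct proof of a version for mass transfers. Our proof of Lemma 2 adapts the critical-set arguments classically used for Hall's theorem [3, 4, 7]. What we contribute is the resulting route to the results of [2].

## 3 Explanations and their length

**Definition 1.** A *swap* is a pair in $\mathcal N\setminus\mathcal D$ whose alternatives differ on exactly two attributes. The set of swaps is $\Delta_2$. An *explanation* of $(x,y)$ of length $q$ is a sequence $x=x^1,\dots,x^q=y$ in $X$ whose *steps* $(x^k,x^{k+1})$ all lie in $\mathcal D\cup\Delta_2$. The set of pairs that have an explanation is $\mathcal E_2$.

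By transitivity, $\mathcal E_2\subseteq\mathcal N$. For general $\mathcal P$, the number of criteria does not bound the length.

**Theorem 1 (Unbounded length; [2, Theorem 7]).** *Let $n=3$ and $p\ge1$. Suppose $X_1\supseteq\{0,\dots,2p\}$ and $X_2,X_3\supseteq\{-p,\dots,0\}$. For a suitable $\mathcal P$, some pair in $\mathcal E_2$ has no explanation with fewer than $2p$ steps.*

The proof, in Appendix A, tests each step against sums of two threshold functions.

## 4 Explanations on binary reference scales

### 4.1 Binary reference scales

Throughout this section, each attribute has two reference levels $\bot_i<\top_i$, and $\mathcal P\subseteq V\times V$, where $V=\prod_i\{\bot_i,\top_i\}$. The *weights* of a utility are $w_i=u_i(\top_i)-u_i(\bot_i)\ge0$. Let $W$ be the set of weight vectors of compatible utilities. We assume non-degeneracy:

$$\text{for each } j\in N,\text{ some } w\in W \text{ has } w_j>0. \tag{ND}$$

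This is part of the setting of [2]. After their Definition 5, the authors take every pair in $\mathcal N\setminus\mathcal D$ to trade a gain on some attribute against a loss on another. If (ND) failed at $j$, raising attribute $j$ alone from $\bot_j$ to $\top_j$ would contradict this. The condition holds automatically when some compatible utility is strictly increasing. Remark 1 shows that the theorem is false without it.

Define a preorder on criteria by

$$i\trianglerighteq j\iff w_i\ge w_j\ \text{ for all } w\in W.$$

A set $U\subseteq N$ is *upper* if $j\in U$ and $i\trianglerighteq j$ imply $i\in U$. Unions and intersections of upper sets are upper.

### 4.2 Arguments and rounding

The *positive* and *negative arguments* of $\sigma=(x,y)$ are

$$\sigma^+=\{i: x_i\ge\top_i,\ y_i\le\bot_i\},\qquad \sigma^-=\{j: x_j<y_j\}.$$

Its *covector* is $\sigma^\star=\sum_{i\in\sigma^+}d_i-\sum_{j\in\sigma^-}d_j$, where $d_1,\dots,d_n$ are the unit vectors. For $x,y\in V$ we have $u(x)-u(y)=\sigma^\star\cdot w$.

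An explanation may leave $V$, so we round its terms. Given thresholds $\theta_i$ with $\bot_i<\theta_i\le\top_i$, define $t:X\to\{0,1\}^N$ by $t_i(z)=[z_i\ge\theta_i]$. For $\sigma=(x,y)\in V\times V$, any choice of thresholds gives

$$\sigma^\star=t(x)-t(y). \tag{1}$$

**Lemma 1 (Rounding a step).** *If $(z,z')\in\mathcal D\cup\Delta_2$, then $\delta=t(z)-t(z')$ is either nonnegative or equal to $d_i-d_j$ with $i\ne j$ and $i\trianglerighteq j$.*

*Proof.* Suppose $\delta_j=-1$. The step is then a swap, so $\delta$ has at most one other nonzero entry. For $w\in W$, the utility $w\cdot t(\cdot)$ agrees on $V$ with a compatible utility, up to a constant. It is therefore compatible, and $\delta\cdot w\ge0$. By (ND), $\delta$ must have an entry $\delta_i=1$. Thus $\delta=d_i-d_j$, and $w_i\ge w_j$ for all $w\in W$. $\square$

In particular, the covectors of swaps in $V\times V$ are exactly the vectors $d_i-d_j$ with $i\ne j$ and $i\trianglerighteq j$. Conversely, any pair in $V\times V$ with such a covector is a swap. So on distinct criteria, $\trianglerighteq$ is the relation that [2] also denotes by $\Delta_2$.

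### 4.3 Term-by-term explanations

The pairing comes from the following fact, valid for any preorder on a finite set.

**Lemma 2 (Pairing).** *Let $A,B\subseteq N$ satisfy $|A\cap U|\ge|B\cap U|$ for every upper set $U$. Then there is an injection $\phi:B\to A$ with $\phi(j)\trianglerighteq j$ for all $j\in B$.*

*Proof.* We use induction on $|B|$, the case $B=\emptyset$ being trivial. Put $s(S)=|A\cap S|-|B\cap S|$ and fix $j\in B$. Choose $T$ maximal under inclusion among the upper sets with $j\notin T$ and $s(T)=0$; the empty set is one such set.

Let $R=\{i\notin T: i\trianglerighteq j\}$. Since $T\cup R$ is upper, $s(R)=s(T\cup R)\ge0$. As $R$ contains $j\in B$, it also contains some $i\in A$.

Set $\phi(j)=i$, and delete $i$ from $A$ and $j$ from $B$. This lowers $s(U)$ only if $i\in U$ and $j\notin U$, and then by one. For such an upper set $U$, the upper set $T\cup U$ avoids $j$ and strictly contains $T$. Maximality gives $s(T\cup U)\ge1$, so before the deletion

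$$s(U)=s(T\cup U)+s(T\cap U)-s(T)\ge1.$$

Hence the hypothesis survives the deletion, and induction completes $\phi$. $\square$

We can now state the main theorem. Conditions (i)–(iv) are those of [2], and (v) is the link we add.

**Theorem 2 (Term-by-term explanation; [2, Theorem 8]).** *Assume binary reference scales and (ND). For $\sigma\in\mathcal N\cap(V\times V)$, the following are equivalent.*

- *(i) $\sigma\in\mathcal E_2$.*
- *(ii) There are swaps $\gamma_1,\dots,\gamma_r$ in $V\times V$ and integers $a\ge1$, $\ell_k\ge0$, $m_i\ge0$ such that*
$$a\,\sigma^\star=\sum_k\ell_k\gamma_k^\star+\sum_i m_i d_i.$$
- *(iii) The bipartite graph joining $i\in\sigma^+$ to $j\in\sigma^-$ whenever $i\trianglerighteq j$ has a matching of size $|\sigma^-|$.*
- *(iv) There is an injection $\phi:\sigma^-\to\sigma^+$ with $\phi(j)\trianglerighteq j$ for all $j\in\sigma^-$.*
- *(v) $|\sigma^+\cap U|\ge|\sigma^-\cap U|$ for every upper set $U$.*

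*When they hold, $\sigma$ is explained by $|\sigma^-|$ swaps followed by at most one dominance step.*

The proof is in Appendix A.

**Example 2 (Example 1, continued).** Here $\sigma^+=\{1,2\}$ and $\sigma^-=\{3,4\}$. The relations between distinct criteria are $1\trianglerighteq3$, $1\trianglerighteq4$ and $2\trianglerighteq3$. For $j=3$, the proof of Lemma 2 takes $T=\{1,4\}$, which reserves criterion 1 for criterion 4. It yields $\phi(3)=2$ and then $\phi(4)=1$. The explanation is $1100,\ 1010,\ 0011$.

Three consequences follow, all for binary reference scales satisfying (ND).

- *The compared alternatives need not lie on the scales.*

  **Corollary 1.** *For every $\sigma\in\mathcal N$, some choice of thresholds satisfies (1), and the conclusions of Theorem 2 hold.*

  The short verification is in Appendix A.

- *If the DM states only swaps, every necessary preference has an explanation.*

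  **Corollary 2.** *If $\mathcal P\subseteq\Delta_2$, then $\mathcal N=\mathcal E_2$.*

  *Proof.* Let $\sigma=(x,y)\in\mathcal N$, choose thresholds satisfying (1), and let $U$ be upper. Each statement in $\mathcal P$ has covector $d_i-d_j$ with $i\trianglerighteq j$, so the utility $u=\sum_{k\in U}t_k$ is compatible. The inequality $u(x)\ge u(y)$ is condition (v) for $U$. $\square$

- *When an explanation exists, a short one exists.*

  **Corollary 3.** *Every $\sigma\in\mathcal E_2$ has an explanation of length at most $\lfloor n/2\rfloor+2$.*

  *Proof.* There is one of length at most $|\sigma^-|+2$. The sets $\sigma^-$ and $\phi(\sigma^-)$ are disjoint and of equal size, so $|\sigma^-|\le\lfloor n/2\rfloor$. $\square$

In [2] this last bound is worded for $\sigma\in\mathcal N$, but it can only concern explainable pairs. If $X=\{0,1\}^3$ and $\mathcal P=\{(100,011)\}$, the DM's own statement violates (v) for $U=N$ and has no explanation.

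**Remark 1 ((ND) is necessary).** Let $X=\{0,1,2\}^3$, $V=\{0,2\}^3$ and $\mathcal P=\{(000,022),(200,022)\}$. Every compatible utility ignores attributes 2 and 3, so $200,\ 120,\ 022$ is a chain of two swaps. But $(200,022)$ has one positive and two negative arguments. Thus (i) holds and (iv) fails.

## 5 Conclusion

On non-degenerate binary scales, a necessary preference has an explanation exactly when no upper set of criteria contains more negative than positive arguments. The term-by-term theorem and its corollaries follow from this count. Algorithm 1 of [2] tests condition (iii) and is unaffected. We have not addressed the question, raised in [2], of how the length of explanations depends on the size of non-binary scales.

## A Proofs

**Proof of Theorem 1.** Let $b^k=(k,-\lceil k/2\rceil,-\lfloor k/2\rfloor)$ and $\mathcal P=\{(b^{k-1},b^k):1\le k\le2p\}$. From $b^{k-1}$ to $b^k$, attribute 1 rises and attribute $c(k)$ falls, where $c(k)=2$ for odd $k$ and $c(k)=3$ for even $k$. Hence $b^0,\dots,b^{2p}$ explains $(b^0,b^{2p})$.

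For $1\le k\le 2p$, the utility

$$u^k(z)=[z_1\ge k]+[z_{c(k)}\ge b^{k-1}_{c(k)}]$$

equals 1 at every $b^m$, so it is compatible. Say that a step $(z,z')$ *crosses* $k$ if $z_1<k\le z'_1$. Since $u^k(z)\ge u^k(z')$, such a step lowers attribute $c(k)$.

A step crossing two of the levels $1,\dots,2p$ would cross two consecutive ones. It would raise attribute 1 and lower both others, which neither a swap nor a dominance step can do. An explanation of $(b^0,b^{2p})$ must cross all $2p$ levels, so it has at least $2p$ steps. $\square$

**Proof of Theorem 2.** Write $\sigma=(x,y)$. Conditions (iii) and (iv) say the same thing. We prove (i) ⇒ (ii) ⇒ (v) ⇒ (iv) ⇒ (i).

- (i) ⇒ (ii). Let $x^1,\dots,x^q$ be an explanation. By (1), $\sigma^\star=\sum_k\bigl(t(x^k)-t(x^{k+1})\bigr)$. By Lemma 1, each term is a sum of unit vectors or the covector of a swap in $V\times V$. This is (ii) with $a=1$.

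- (ii) ⇒ (v). Sum the coordinates of the identity over an upper set $U$. Each $d_i$ contributes at least 0. So does each $\gamma_k^\star=d_i-d_j$, because $j\in U$ implies $i\in U$. The left side gives $a\,(|\sigma^+\cap U|-|\sigma^-\cap U|)$, which is therefore nonnegative.

- (v) ⇒ (iv). Apply Lemma 2 with $A=\sigma^+$ and $B=\sigma^-$.

- (iv) ⇒ (i). Start from $x$. For each $j\in\sigma^-$ in turn, give attributes $j$ and $i=\phi(j)$ their values in $y$. These pairs of attributes are disjoint, so each step lowers any compatible utility by
$$\bigl(u_i(x_i)-u_i(y_i)\bigr)-\bigl(u_j(y_j)-u_j(x_j)\bigr)\ \ge\ w_i-w_j\ \ge\ 0. \tag{2}$$
Each step is thus a swap. After $|\sigma^-|$ steps no attribute is below its value in $y$, and at most one dominance step reaches $y$. $\square$

**Proof of Corollary 1.** The preceding proof uses $x,y\in V$ only for (1) and for the first inequality in (2). We check both for an arbitrary $\sigma=(x,y)\in\mathcal N$.

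Every $j\in\sigma^-$ satisfies $\bot_j\le x_j<y_j\le\top_j$. Otherwise one of the utilities $[z_j>x_j]$ and $[z_j\ge y_j]$ would be constant on $V$, hence compatible, while ranking $y$ strictly above $x$. Together with the definition of $\sigma^+$, this gives (2).

For (1), take $\theta_i=y_i$ if $\bot_i<y_i\le\top_i$, and $\theta_i=\top_i$ otherwise.

- If $y_i\le\bot_i$, then $i\notin\sigma^-$ and $t_i(y)=0$, and $t_i(x)=1$ exactly when $i\in\sigma^+$.
- If $\bot_i<y_i\le\top_i$, then $i\notin\sigma^+$ and $t_i(y)=1$, and $t_i(x)=0$ exactly when $i\in\sigma^-$.
- If $y_i>\top_i$, then $i$ lies in neither set. So $x_i\ge y_i$ and $t_i(x)=t_i(y)=1$.

In each case $t_i(x)-t_i(y)=\sigma^\star_i$. $\square$
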